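# Sharp risk bounds for the RKHS ridge group sparse estimator with interactions of all orders and heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares estimator of a Hoeffding decomposition in which each of the $2^d-1$ components is penalized by its Hilbert norm and its empirical norm. We prove an oracle inequality with leading constant one for errors having a conditional moment of any order $q>1$. For tensor-product Sobolev kernels, with no bound on the order of the interactions, we determine up to constants both the Gaussian minimax rate and the risk of the best-tuned estimator under $q$ moments. Both are governed by the root $\theta$ of $\sum_j\omega_j^\theta=1$, where the $\omega_j$ are the univariate eigenvalues.

## 1. Introduction

The data are $n$ independent copies $(X_i,Y_i)$ of a pair following the regression model
$$Y=m(X)+\varepsilon. \tag{1}$$
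The $d$ coordinates of $X$ are independent, and $m\in L^2(P_X)$. The error may depend on $X$. We assume only that, for some $q>1$ and $\sigma>0$,
$$E(\varepsilon\mid X)=0,\qquad E(|\varepsilon|^q\mid X)\le\sigma^q. \tag{2}$$
Let $\mathcal P$ denote the non-empty subsets of $\{1,\dots,d\}$. The ridge group sparse estimator fits the Hoeffding decomposition $m=m_\emptyset+\sum_{v\in\mathcal P}m_v$ using one reproducing kernel Hilbert space (RKHS) per group $v$. We first recall what is known about it, writing $s$ for the number of active groups and $\lambda_v^2$ for the rate of group $v$.

Koltchinskii and Yuan (2010) obtained oracle inequalities under a global boundedness condition. Raskutti, Wainwright and Yu (2012) removed that condition for main effects with Gaussian errors, and found the minimax rate. Suzuki and Sugiyama (2013) treated general groups with bounded errors, when $s\lambda_v^2\lesssim n^{-1/2}$.

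Tan and Zhang (2019) covered ANOVA models with sub-Gaussian errors. Their fast-rate inequality has a leading constant larger than one. In their random-design Sobolev example, the required sample size is quadratic in $s$.

Kamari, Huet and Taupin (2020), hereafter KHT, extended the Gaussian analysis of Huet and Taupin (2017) to error densities proportional to $\exp(-|x|^\alpha)$, $\alpha>2$. They take $\lambda_v^2\ge d/n$, and assume $\sum_{v\in S}\lambda_v^2\lesssim n^{2\beta-1}$, with $\beta<1/\alpha$, for every support $S$. This forces $d=O(\log n)$.

Least squares with heavy tails was studied by Han and Wellner (2019) and Kuchibhotla and Patra (2022) over bounded classes, and by Mollenhauer et al. (2025) for a single kernel. Li and Neykov (2026) handle finite variance with a different, robust procedure.

This paper makes two contributions.

- Theorem 1 is an oracle inequality with constant one under (2). It needs no floor $d/n$, and its sample-size condition is linear in $s$.
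- Theorem 2 gives matching upper and lower bounds for Sobolev interactions of unrestricted order, for every $q>1$. The lower bound holds for every deterministic tuning.

Section 2 defines the estimator and Section 3 states the results. Section 4 presents the two main tools. The proofs occupy Sections 5 to 8.

## 2. Meta-modelling and the estimator

### 2.1 RKHS construction

Following Durrande et al. (2013), each coordinate $a$ carries a measurable kernel $k_{0a}$ whose RKHS is separable, non-zero and made of centered functions. We normalize so that $k_{0a}(x,x)\le1$. Let $\mathcal H_v$ be the RKHS of $k_v=\prod_{a\in v}k_{0a}$.

Put $\mathcal P_0=\mathcal P\cup\{\emptyset\}$ and $k_\emptyset=1$. The spaces $\mathcal H_v$, $v\in\mathcal P_0$, are orthogonal in $L^2(P_X)$, and $\mathcal H$ denotes their sum. The subscripts $2$ and $n$ indicate the population and empirical $L^2$ norms and inner products.

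### 2.2 Ridge group sparse procedure

Given radii $R_v\in(0,\infty]$, let $\mathcal F=\{f\in\mathcal H:\|f_v\|_{\mathcal H_v}\le R_v,\ v\in\mathcal P\}$. The estimator $\hat f$ is any minimizer over $\mathcal F$ of
$$\mathcal L(f)=\|Y-f\|_n^2+\mathrm{pen}(f),\qquad \mathrm{pen}(f)=\sum_{v\in\mathcal P}\big(\gamma_v\|f_v\|_n+\mu_v\|f_v\|_{\mathcal H_v}\big).$$
The support of $f$ is $S_f=\{v\in\mathcal P:f_v\ne0\}$.

## 3. Risk upper bounds

Let $\omega_{v,l}$ be the eigenvalues of the integral operator of $k_v$. For $t>0$ and $g\in\mathcal H_v$, put
$$|g|_{v,t}^2=\|g\|_2^2+t^2\|g\|_{\mathcal H_v}^2,\qquad N_v(t)=\sum_l\frac{\omega_{v,l}}{\omega_{v,l}+t^2},\qquad h_v(t)=\sup_{|g|_{v,t}\le1}\|g\|_\infty^2 .$$
If $\psi(x)$ represents evaluation at $x$ for the norm $|\cdot|_{v,t}$, then
$$E|\psi(X)|_{v,t}^2=N_v(t),\qquad \sup_x|\psi(x)|_{v,t}^2=h_v(t)\le t^{-2},\qquad E\,\psi(X)\otimes\psi(X)\preceq I. \tag{3}$$
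In particular, $h_v=N_v$ for translation-invariant kernels and uniform inputs on the torus.

Choose weights $L_v\ge1$ with $\sum_{v\in\mathcal P_0}e^{-L_v}\le\eta<1$, and levels $\lambda_v>0$ with $\lambda_\emptyset\le1$. We write $|\cdot|_v$, $N_v$, $h_v$ for the values at $t=\lambda_v$. With $K=64\cdot400^2$, the basic calibration is
$$\lambda_v^2\ge\max\Big\{\frac{KN_v}n,\ \frac{KL_v}n,\ h_v\Big(\frac{L_v}n\Big)^{2-2/q}\Big\}. \tag{4}$$

Exact logarithmic factors require a weaker condition. We call $\lambda_v$ *admissible* if, for some $p_v\ge1/n$,
$$n\lambda_v^2\ge\max\{KN_v,\ KL_v,\ h_v(L_v/n)^{(1-2/q)_+}\},\qquad \lambda_v^2\ge h_vp_v^{2-2/q}, \tag{5}$$
$$\sup_{|g|_v\le1}E\Big[g^2(X)\exp\Big(\frac{L_v|g(X)|}{n\lambda_vp_v^{1/q}}\Big)\Big]\le\frac{3n\lambda_v^2}{L_v}\,p_v^{(2/q-1)_+}. \tag{6}$$
Condition (4) implies admissibility with $p_v=L_v/n$. Indeed, (5) follows from $L_v\ge1$. The left side of (6) is at most $e\min(1,h_v)$, while the right side is at least $3$ if $q\ge2$ and at least $3h_v$ if $q<2$.

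Finally, for $S\subset\mathcal P$, set
$$\rho(S)=\lambda_\emptyset^2+\sum_{v\in S}\lambda_v^2,\qquad \Phi=\log(en)\max_{v\in\mathcal P_0}\frac{h_vL_v}{n\lambda_v^2}.$$

**Theorem 1.** *Assume (2), and let every $\lambda_v$, $v\in\mathcal P_0$, be admissible. Take $\gamma_v=A\lambda_v$ and $\mu_v=A\lambda_v^2$ with $A\ge150\sigma$. There is an absolute constant $c_0>0$ such that, with probability at least*
$$1-6\eta-P\Big(\frac1n\sum_i|\varepsilon_i|^q>\sigma^q\Big),$$
*the following holds. For all $f\in\mathcal F$ and all $S\subset\mathcal P$ with*
$$\Phi\,\rho(S)\le c_0, \tag{7}$$
*we have $\|m-\hat f\|_n^2\le\mathcal E$, where*
$$\mathcal E=\|m-f\|_n^2+800A^2\rho(S)+2\sum_{v\in\mathcal P}\mu_v\|f_v\|_{\mathcal H_v}+2\sum_{v\in\mathcal P\setminus S}\gamma_v\|f_v\|_n .$$

**Remark 1.** The last probability is at most $E|\varepsilon|^q/\sigma^q$. It tends to zero for a fixed error law with $E|\varepsilon|^q<\sigma^q$.

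**Remark 2.** Take $R_v=1$, $S=S_f$ and $L_v=L=\log(2^d/\eta)$. The critical radius $\nu_{n,v}$ of KHT satisfies $N_v(t)\lesssim nt^2$ for $t\ge\nu_{n,v}$. Suppose that $h_v(\cdot)\lesssim N_v(\cdot)$ and $L\lesssim n^{(q-2)/(2q-2)}$. Then a constant multiple of $\max(\nu_{n,v},\sqrt{L/n})$ satisfies (4), and $\Phi\lesssim L\log(en)$.

For such kernels, in the range $d=O(\log n)$ of KHT, their bound therefore holds with leading constant one for every $q>2$. Their restriction $\rho\lesssim n^{2\beta-1}$ becomes $\rho\le c/\log^2n$, and it concerns only the oracle's support.

**Remark 3.** The theorem and its proof apply to any subfamily of $\mathcal P$. For $s$ main effects with a common $h_v=h$, condition (7) reads $sh\log d\log n\le cn$. The corresponding Sobolev condition of Tan and Zhang is $s^2h\log(nd)=o(n)$.

**Corollary 1.** *On the same event, and for the same $(f,S)$,*
$$\|m-\hat f\|_2^2\le2\|m-f\|_2^2+C\mathcal E\,(1+\Phi\mathcal E/A^2),$$
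*where $C$ is absolute.*

Raskutti et al. need no condition on $h_v$ for main effects, and KHT impose none. With interactions, some such condition is necessary.

**Proposition 1.** *Fix an integer $a\ge2$, and let $s=2^{d-1}$, $n=s^a$, $R_v=1$. Let $\varepsilon$ be independent of $X$ with $Ee^{u\varepsilon}\le e^{\sigma^2u^2/2}$. There are input laws, rank-one kernels with $h_v\le nd/s$, and $m\in\mathcal F$ with $|S_m|=s$, for which the following holds. If $\gamma_v\ge10\sigma\sqrt{d/n}$ and $\mu_v\ge0$, then with probability tending to one as $d\to\infty$,*
$$\|m-\hat f\|_n^2\ge\frac{\sqrt s}{4d^{3/2}}\cdot\frac{sd}n .$$

Here $\lambda_v^2\asymp d/n$ satisfies (4) for $q>2a$, so $c_0$ in (7) cannot be replaced by a large multiple of $\log^3n$. For $a\ge1/\beta$, the example also meets the hypotheses of KHT. Their Theorem 1 thus needs a further assumption if its constant is to be uniform in $d$ and in the input law.

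### 3.1 Rate of convergence

Let $X$ be uniform on $[0,1]^d$, viewed as a torus, and take the periodic Sobolev kernels
$$k_{0a}(x,x')=\sum_{j\ne0}\omega_je^{2\pi ij(x-x')},\qquad \omega_j=b|j|^{-2\alpha'},\qquad \alpha'>\tfrac12,\qquad \kappa:=\sum_{j\ne0}\omega_j<1 .$$
Let $R_v=1$ and $\mathcal F_s=\{f\in\mathcal F:|S_f|\le s\}$. The active groups may have any order. Define $\theta\in(1/(2\alpha'),1)$ by
$$\sum_{j\ne0}\omega_j^\theta=1 .$$
This equation is known from the tractability of tensor-product approximation (Novak and Woźniakowski, 2008). Put
$$\ell=\log d,\qquad y=\log(n/\ell),\qquad p=\frac{\ell}{n\log y},$$
$$t_1^2=\Big(\frac1{n\sqrt{\log n}}\Big)^{\frac1{1+\theta}},\qquad t_2^2=\frac{\ell y}n,\qquad t_3^2=\Big(\frac{p^{2-2/q}}{\sqrt y}\Big)^{\frac1{1+\theta}},$$
$$t_*=\max(t_1,t_2,t_3),\qquad H=t_*^{-2\theta}/\sqrt y .$$
We use the loss $D(\hat f,m)=\max(\|\hat f-m\|_n^2,\|\hat f-m\|_2^2)$.

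**Theorem 2.** *Fix $q>1$ and $\eta\in(0,1/7)$. There are positive constants $c,C,C_0$, depending only on $(\alpha',b,q,\eta)$, such that the following holds whenever $n\ge3$, $s\ge1$ and*
$$d\ge C_0\log n,\qquad n\ge C_0\ell,\qquad n\ge C_0\,sH\ell y\log n. \tag{8}$$

*(i) One tuning, independent of $s$, gives $D(\hat f,m)\le Cst_*^2$ with probability at least $1-7\eta$, for each $m\in\mathcal F_s$ and each error satisfying (2) with $\sigma=1$.*

*(ii) Let the error be Gaussian and independent of $X$, with $E|\varepsilon|^q=1$. For every estimator $\tilde f$, some $m\in\mathcal F_s$ gives $\|\tilde f-m\|_2^2\ge cs\max(t_1^2,t_2^2)$ with probability at least $1/2$.*

*(iii) For all deterministic $\gamma_v,\mu_v\ge0$, there are $m\in\mathcal F_s$ and a centered error independent of $X$, with $E|\varepsilon|^q\le1$, such that $D(\hat f,m)\ge cst_*^2$ with probability bounded below by an absolute positive constant.*

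Taking $q$ large shows that $s\max(t_1^2,t_2^2)$ is the Gaussian minimax rate in the range (8). Selecting a group thus costs $\ell y/n$ rather than $d/n$. The exponent $\theta$ is strictly larger than the value $1/(2\alpha')$ that governs interactions of any fixed order. For example, $\theta\approx0.62/\alpha'$ when $b=(2\pi)^{-2\alpha'}$ and $\alpha'\ge1$.

Comparing $t_3$ with $t_1$ and $t_2$, for $\log d=o(n)$, gives the following classification.

| Moments | Some tuning attains the Gaussian minimax rate |
|---|---|
| $q\ge2/(1-\theta)$ | always |
| $2\le q<2/(1-\theta)$ | if and only if $\log d=O\big(n^{(q-2)/(2q-2)}\log\log n\big)$ |
| $1<q<2$ | never |

In particular, a finite variance suffices exactly when $d$ is at most a power of $\log n$. A condition of the form $q\ge2/(1-\theta)$ appears as a sufficient condition for a single bounded class in Kuchibhotla and Patra (2022).

## 4. Main arguments of the proof of Theorem 1

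### 4.1 Sketch of the proof

Convexity reduces the theorem to two estimates on $g=\hat f-f$. The penalty must dominate $\langle\varepsilon,g\rangle_n$, and $\|g\|_n$ together with the penalty must dominate $\|g\|_2$. The constant one comes from keeping the term $\|g\|_n^2$ in the optimality inequality, as in Koltchinskii, Lounici and Tsybakov (2011).

KHT derive the second estimate from a Sudakov minoration for the error law. That estimate concerns the design alone, and we prove it without using the errors.

### 4.2 Minoration of the empirical norm

**Lemma 1.** *Let $W(g)=\sum_{v\in\mathcal P_0}\sqrt{h_vL_v}\,|g_v|_v$. With probability at least $1-2\eta$, every $g\in\mathcal H$ satisfies*
$$\|g\|_2\le20\|g\|_n+C\sqrt{\log(en)/n}\;W(g),$$
*where $C$ is absolute.*

The proof encodes the level sets of $g$ by successive corrections. Level sets were used for restricted isometries by Haviv and Regev (2016), and encoding through mistakes goes back to Littlestone and Warmuth (1986). The device of one potential paying for corrections at all scales appears, for bounded orthonormal systems, in Burstein, Iosevich and Krause (2026). Our potential accommodates infinite-dimensional groups with unequal weights.

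### 4.3 Concentration inequality

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent vectors in a separable Hilbert space. Suppose $Ee^{\tau\langle u,\xi_i\rangle}\le e^{w/n}$ for all $i$ and all $\|u\|\le1$, where $\tau,w>0$. Then, for $z>0$,*
$$P\Big(\Big\|\sum_i\xi_i\Big\|>z,\ \sum_i\|\xi_i\|^2\le\frac{z^2}2\Big)\le e^{w-\tau z/4}.$$

The proof expands the squared norm along partial sums, as in Dani, Hayes and Kakade (2008). We shall also use the Chernoff bound, for independent $V_i\in[0,B]$,
$$P\Big(\sum_iV_i>2\sum_iEV_i+Bx\Big)\le e^{-x}. \tag{9}$$

## 5. Proof of Theorem 1

Let $\Omega=\{n^{-1}\sum_i|\varepsilon_i|^q\le\sigma^q\}$. The next two lemmas, proved in Section 5.1, hold for each $v\in\mathcal P_0$.

**Lemma 3.** *On $\Omega$, outside an event of probability at most $2e^{-L_v}$, every $g\in\mathcal H_v$ satisfies $|\langle\varepsilon,g\rangle_n|\le15\sigma\lambda_v|g|_v$.*

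**Lemma 4.** *Outside an event of probability at most $2e^{-L_v}$, every $g\in\mathcal H_v$ satisfies $\big|\|g\|_n^2-\|g\|_2^2\big|\le|g|_v^2/400$.*

We work on the part of $\Omega$ where the conclusions of Lemmas 1, 3 and 4 all hold. It has the stated probability. Put
$$g=\hat f-f,\qquad \rho=\rho(S),\qquad \Lambda=\sum_{v\in\mathcal P_0}\lambda_v|g_v|_v .$$
Since $\mathcal F$ and the penalty are convex, $\mathcal L(\hat f)+\|g\|_n^2\le\mathcal L(f)$. Hence
$$\|m-\hat f\|_n^2+\|g\|_n^2\le\|m-f\|_n^2+2\langle\varepsilon,g\rangle_n+\mathrm{pen}(f)-\mathrm{pen}(\hat f). \tag{10}$$
Lemma 3 gives $2\langle\varepsilon,g\rangle_n\le0.2A\Lambda$.

Let $\pi_v(u)=\|u\|_n+\lambda_v\|u\|_{\mathcal H_v}$. By Lemma 4, $\pi_v(u)\ge0.9|u|_v$. The triangle inequality gives
$$\pi_v(f_v)-\pi_v(\hat f_v)\le-\pi_v(g_v)+2\lambda_v\|f_v\|_{\mathcal H_v}+2\min(\|g_v\|_n,\|f_v\|_n).$$
Moreover $0\le-\pi_\emptyset(g_\emptyset)+2\|g_\emptyset\|_n$, because $\lambda_\emptyset\le1$. Writing $B_f$ for the sum of the last two terms of $\mathcal E$, we obtain
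$$\mathrm{pen}(f)-\mathrm{pen}(\hat f)\le-0.9A\Lambda+B_f+2A\sum_{v\in S\cup\{\emptyset\}}\lambda_v\|g_v\|_n .$$

Lemma 4, the Cauchy–Schwarz inequality and orthogonality bound the last sum by $\sqrt\rho\,\|g\|_2+\Lambda/20$. Lemma 1 gives
$$\|g\|_2\le20\|g\|_n+C\sqrt\Phi\,\Lambda. \tag{11}$$
For $c_0$ small, the sum is therefore at most $20\sqrt\rho\,\|g\|_n+\Lambda/10$.

Substitute these bounds into (10), and use $40A\sqrt\rho\,\|g\|_n\le\frac12\|g\|_n^2+800A^2\rho$. This yields
$$\|m-\hat f\|_n^2+\tfrac12\|g\|_n^2+\tfrac12A\Lambda\le\mathcal E. \tag{12}$$
∎

### 5.1 Proofs of Lemmas 3 and 4

We drop the index $v$, work in $(\mathcal H_v,|\cdot|_v)$, and put $\psi_i=\psi(X_i)$.

*Proof of Lemma 3.* Assume $\sigma=1$. We must show that $|n^{-1}\sum_i\varepsilon_i\psi_i|\le15\lambda$. Let $T=p^{-1/q}$ and $\xi_i=\varepsilon_i1_{\{|\varepsilon_i|\le T\}}\psi_i$. By (5), $\sqrt h\,T^{1-q}\le\lambda$. So $|E\xi_i|\le\lambda$, and on $\Omega$ the discarded terms contribute at most $\lambda$.

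We first bound $\sum_i|\xi_i|^2$ on $\Omega$.

- If $q\le2$, it is at most $nhT^{2-q}\le n\lambda^2/p\le n^2\lambda^2$.
- If $q>2$, split at $u=(n/L)^{1/q}$. The terms with $|\varepsilon_i|>u$ contribute at most $nhu^{2-q}\le n^2\lambda^2$. By (9), the others contribute at most $2nN+u^2hL\le3n^2\lambda^2$, except with probability $e^{-L}$.

Next, take $\tau=L/(n\lambda)$ and $|g|\le1$. The truncated error has conditional second moment at most $p^{-(2/q-1)_+}$. From $e^x\le1+x+\frac12x^2e^{|x|}$ and (6),
$$Ee^{\tau\langle g,\xi_i\rangle}\le1+\frac Ln+\frac{3L}{2n}\le e^{5L/(2n)}.$$
Lemma 2 with $z=14n\lambda$ gives $|\sum_i\xi_i|\le14n\lambda$, outside a further event of probability $e^{-L}$. ∎

*Proof of Lemma 4.* Consider $\xi_i=\psi_i\otimes\psi_i-E\psi_i\otimes\psi_i$ in the Hilbert–Schmidt norm. By (3), $\|\xi_i\|\le2\lambda^{-2}$ and $E\|\xi_i\|^2\le N\lambda^{-2}$. For $\|U\|\le1$,
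$$E\langle U,\xi_i\rangle^2\le\lambda^{-2}E|U\psi_i|^2\le\lambda^{-2}.$$
Let $\delta=1/400$ and $z=\delta n$. By (9), except with probability $e^{-L}$,
$$\sum_i\|\xi_i\|^2\le2nN\lambda^{-2}+4L\lambda^{-4}\le6n^2/K\le z^2/2 .$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, Lemma 2 applies with $\tau=\delta\lambda^2/8$ and $w=n\tau^2\lambda^{-2}$. Its bound is $\exp(-n\delta^2\lambda^2/64)\le e^{-L}$. The Hilbert–Schmidt norm dominates the operator norm, which proves the lemma. ∎

## 6. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* By (12), $\|g\|_n^2\le2\mathcal E$ and $\Lambda\le2\mathcal E/A$. Insert these bounds into (11) and use the triangle inequality. ∎

*Proof of Proposition 1.* Let coordinates $2,\dots,d$ be uniform signs. Let the first coordinate be symmetric, with modulus $1$ with probability $s/(nd)$ and modulus $\epsilon$ otherwise, where $\epsilon^2=\sqrt{s/d}/n$.

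Take $k_{0a}(x,x')=xx'$. Then $\mathcal H_v$ is spanned by the unit vector $\chi_v=\prod_{a\in v}x_a$, and $h_v\le\|\chi_v\|_2^{-2}\le nd/s$. Put
$$m=\sum_{v\ni1}\chi_v=s\,x_11_Q,\qquad Q=\{x_2=\dots=x_d=1\}.$$
With probability tending to one, all of the following hold:

- $Q$ contains between $n/(2s)$ and $2n/s$ observations, none with $|x_1|=1$.
- At least $s/(2d)$ observations have $|x_1|=1$.
- $|\langle\varepsilon,\chi_v\rangle_n|\le2\sigma\sqrt{d/n}\,\|\chi_v\|_n$ for every $v\in\mathcal P_0$.
- $\bar m=\langle m,1\rangle_n$ satisfies $|\bar m|\le n^{-1/2}$. Indeed, given the first event, it is centered with variance at most $2s\epsilon^2/n=o(1/n)$.

If $1\notin v$, then $\langle m,\chi_v\rangle_n=\bar m$ and $\|\chi_v\|_n=1$. If $1\in v$, then $0\le\langle m,\chi_v\rangle_n\le2\epsilon^2\le\sqrt{8/n}\,\|\chi_v\|_n$. Thus, for every $v\in\mathcal P$,
$$2|\langle Y-\bar Y,\chi_v\rangle_n|\le(8\sigma+o(1))\sqrt{d/n}\,\|\chi_v\|_n<\gamma_v\|\chi_v\|_n .$$
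The unique minimizer is therefore the constant $\bar Y$. Its loss is at least $\|m\|_n^2-\bar m^2\ge s\epsilon^2/4$. ∎

## 7. Proof of Theorem 2

Constants may depend on $(\alpha',b,q,\eta)$. We choose $C_0$ last, so that $n$, $d$ and $y$ are as large as needed. For $j\in(\mathbb Z\setminus\{0\})^r$, write $\omega_j=\prod_a\omega_{j_a}$. These are the eigenvalues of a group of order $r$.

### 7.1 Intermediate lemmas

**Lemma 5.** *Let $t$ be small and $z=\log(t^{-2})$.*

*(a) Every group satisfies $h_v(t)=N_v(t)\le Ct^{-2\theta}/\sqrt z$.*

*(b) There are an order $r\asymp z$ and a set $J=-J\subset(\mathbb Z\setminus\{0\})^r$ with $|J|\ge ct^{-2\theta}/\sqrt z$, whose elements satisfy $ct^2\le\omega_j\le t^2$ and $\|j\|_\infty\le z^C$.*

*Proof.* We count eigenvalues with a random walk, in the manner of Lifshits and Tulyakova (2006). Draw $j_1,j_2,\dots$ independently with probabilities $\omega_j^\theta$. Put $Z_a=\log(1/\omega_{j_a})$ and $\Sigma_r=Z_1+\dots+Z_r$. The steps are positive and non-degenerate, with finite variance. For $|v|=r$,
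$$N_v(t)=t^{-2\theta}EF(\Sigma_r-z),\qquad F(x)=\frac{e^{\theta x}}{1+e^x}\le e^{-c|x|}.$$
The Kolmogorov–Rogozin inequality states that $\sup_xP(x\le\Sigma_r\le x+1)\le C/\sqrt r$. This proves (a) for $r\ge z/(4EZ_1)$. For smaller $r$, Chebyshev's inequality gives $P(\Sigma_r\ge z/2)\le C/z$, and (a) follows again.

Let $r^*$ be the first index with $\Sigma_{r^*}>z$. Lorden's inequality (1970) states that $E(\Sigma_{r^*}-z)\le EZ_1^2/EZ_1$. By the Markov and Chebyshev inequalities, with probability at least $1/2$,
$$\Sigma_{r^*}\le z+C\quad\text{and}\quad|r^*-z/EZ_1|\le C\sqrt z .$$
Hence some $r\asymp z$ has $P(z\le\Sigma_r\le z+C)\ge c/\sqrt z$.

Since $2\alpha'\theta>1$, we have $P(\max_{a\le r}|j_a|>z^{C'})\le c/(2\sqrt z)$ for $C'$ large. Let $J$ consist of the remaining indices. Each has probability at most $t^{2\theta}$, which gives (b). ∎

**Lemma 6.** *Let $y$ be large and $r=|v|\ge y/\log y$. If $|g|_{v,t}\le1$, then*
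$$P\big(|g(X)|>t^{-\theta}/y\big)\le y^{-r/4}.$$

*Proof.* Let $\varphi(u)=\sum_{j\ne0}\omega_j^\theta e^{2\pi iju}$ and $\Gamma(x,x')=\prod_{a\in v}\varphi(x_a-x_a')$. Since $1+t^2/\omega\ge(t^2/\omega)^\theta$, the function $G=t^\theta g$ lies in the unit ball of the RKHS of $\Gamma$.

We have $\varphi(0)=1$, and the frequencies $1$ and $2$ give $|\varphi(u)|^2\le1-c(1-\cos2\pi u)$. Thus $|\Gamma(x,x')|\le1/(2y^2)$ whenever the Euclidean distance on the torus is at least $R=C\sqrt{\log y}$.

Suppose that $x_1,\dots,x_M$ are $R$-separated and $|G(x_i)|>1/y$. Then
$$\frac{M^2}{y^2}\le\Big\|\sum_i\mathrm{sign}(G(x_i))\,\Gamma(x_i,\cdot)\Big\|_\Gamma^2\le M+\frac{M^2}{2y^2},$$
so $M\le2y^2$. The set $\{|G|>1/y\}$ is therefore covered by $2y^2$ balls of radius $R$. Its measure is at most
$$2y^2(2\pi eR^2/r)^{r/2}\le2y^2(C\log^2y/y)^{r/2}\le y^{-r/4}.\qquad∎$$

The definitions and (8) give
$$\log(1/t_*)\asymp y,\qquad e^{cy}\le H\le e^y,\qquad H\le Cnt_*^2,\qquad Hp^{2-2/q}\le t_*^2, \tag{13}$$
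as well as $p\ge1/n$, $sHp\le1$ and $s\le e^y$. For the third relation in (13), use $t_1$ if $y\ge\frac12\log n$, and $t_2$ otherwise. Lemma 5(a) gives $h_v(t)\le CH$ for all $v$ and all $t\ge t_*$.

### 7.2 Proof of (i)

Fix $C_1$ with $\kappa^{C_1}\le e^{-2}$, and let $C_2$ be a large constant. Take
$$L_v=|v|\log(2d)+\log(2/\eta),\qquad a_v=\max\{1,|v|/(C_1y)\},\qquad \lambda=C_2t_*,\qquad \lambda_v=a_v\lambda .$$
Then $\sum_ve^{-L_v}\le\eta$, $\lambda\le1$, and $L_v\le a_vL$ for some $L\asymp\ell y$ with $L\le n$. We check admissibility in three cases.

*Case 1: $|v|>C_1y$.* Here $h_v\le\kappa^{|v|}/\lambda^2\le\lambda^2$, so (4) holds.

*Case 2: $|v|\le C_1y$ and $q\ge2/(1-\theta)$.* Here $H(L/n)^{2-2/q}\le Ct_*^{4-4/q-2\theta}\le Ct_*^2$. With (13), this gives (4).

*Case 3: $|v|\le C_1y$ and $q<2/(1-\theta)$.* Take $p_v=p$, so that (5) follows from (13). The right side of (6) is at least $3t_3^2/t_2^2$ if $q\ge2$, and at least $3H/(y\log y)$ if $q<2$. In both cases it exceeds $3e^{cy}$, with $c$ independent of $C_2$.

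For $|g|_v\le1$ we have $\|g\|_\infty\le C\sqrt H$. By (13), the exponent in (6) is at most
$$\frac{C(|v|+1)\log y}{C_2}\cdot\frac{|g(X)|}{\sqrt H}.$$
This is at most $Cy/C_2$ if $|v|\le8y/\log y$, or if $|g(X)|\le\sqrt H/\log y$.

Suppose then that $|v|>8y/\log y$. Lemma 6 with $t=t_*$ bounds the contribution of $\{|g(X)|>\sqrt H/\log y\}$ by
$$CH\,y^{C|v|/C_2-|v|/4}\le CHe^{-y}\le C .$$
The left side of (6) is thus at most $e^{Cy/C_2}+C$, and (6) holds for $C_2$ large.

Now apply Theorem 1 with $\sigma=\eta^{-1/q}$ and $A=150\sigma$. Let $f$ be $m$ with its components of order above $C_1y$ removed, and let $S=S_f$. Then
$$\|m-f\|_\infty^2\le s^2e^{-2y}\le st_*^2,\qquad \rho(S)\le2s\lambda^2,\qquad \Phi\le\frac{CH\ell y\log n}{n\lambda^2}.$$
So (8) implies (7), $\mathcal E\le Cst_*^2$ and $\Phi\mathcal E\le C$. Theorem 1 and Corollary 1 give (i). ∎

### 7.3 Proof of (ii)

We follow the packing method of Raskutti et al. (2012). The Kullback divergence between two models is a constant times $n\|m-m'\|_2^2$. By Fano's inequality, it suffices to find, for a small constant $\delta$, at least $\exp(csnt^2)$ elements of $\mathcal F_s$ whose mutual squared distances are of order $\delta^2st^2$.

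For $t=t_1$, Lemma 5(b) gives an order $r\asymp\log n$ at which each group has $M\asymp nt^2$ orthonormal eigenfunctions with eigenvalues of order $t^2$. There are $\binom dr\ge n\ge s$ such groups. Fix $s$ of them, and give these eigenfunctions coefficients in $\{0,\delta/\sqrt n\}$. The resulting functions lie in $\mathcal F_s$, and the Varshamov–Gilbert bound supplies the packing.

For $t=t_2>t_1$, we have $\ell\ge n^c$. Choose $r\asymp y$ with $b^r\ge t^2$. Form $s$ disjoint blocks, each containing at least $e^{r\ell/3}$ groups of order $r$. Select one group per block, and give its leading eigenfunction the coefficient $\delta t$. The Varshamov–Gilbert bound supplies $\exp(csr\ell)$ selections that differ pairwise in at least $s/2$ blocks. Since $r\ell\asymp nt^2$, this completes the proof. ∎

### 7.4 Proof of (iii)

By (ii), we may assume that $t:=t_*=t_3$. Then $t=\sqrt H\,p^{1-1/q}$. Take $r$ and $J$ from Lemma 5(b), so that $r\asymp y$ and $|J|\ge cH$.

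Call a group of order $r$ *strongly penalized* if $\gamma_v>\delta t$ or $\mu_v>\delta t^2$. The small constant $\delta$ is fixed in Case B.

**Case A: there is a set $S$ of $s$ strongly penalized groups.** We show that the estimator misses a signal on $S$.

Fix $j\in J$ and put $e_v=\sqrt2\cos(2\pi j\cdot x_v)$. Take $\varepsilon=0$ and $m=\delta't\sum_{v\in S}e_v$, which lies in $\mathcal F_s$ for $\delta'$ small. Let
$$Z_v=\sup_{\|g\|_{\mathcal H_v}\le1}|\langle g,e_v\rangle_n-\langle g,e_v\rangle_2| .$$
This is the norm of a centered average in $\mathcal H_v$, so $EZ_v\le n^{-1/2}$. Since $\omega_j\le t^2$ and $R_v=1$,
$$\langle\hat f_v,e_v\rangle_2\le\min\{t\|\hat f_v\|_{\mathcal H_v},\ \sqrt2\|\hat f_v\|_n+Z_v\}.$$
By Markov's inequality, with probability at least $0.8$, we have both $\mathrm{pen}(\hat f)\le\mathcal L(0)\le10\|m\|_2^2$ and $\sum_{v\in S}Z_v\le10s/\sqrt n$. Orthogonality then gives
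$$\langle\hat f,m\rangle_2\le\Big(\frac{15\delta'}\delta+\frac{10}{\delta't\sqrt n}\Big)\|m\|_2^2\le\frac12\|m\|_2^2$$
for $\delta'\le\delta/60$, because $nt^2\ge\ell y$ is large. Hence $\|\hat f-m\|_2^2\ge s\delta'^2t^2/4$.

**Case B: fewer than $s$ groups are strongly penalized.** We show that the estimator fits the large errors.

*Step 1: a peak function.* The real function $\phi(x)=|J|^{-1}\sum_{j\in J}e^{2\pi ij\cdot x}$ satisfies
$$|\phi|\le1,\qquad\|\phi\|_2^2\le C/H,\qquad\|\phi\|_{\mathcal H_v}^2\le C/(Ht^2).$$
By the bound on $\|j\|_\infty$, there is $C_3\ge1$ such that $\phi(x)\ge1/2$ whenever $\|x\|_\infty\le y^{-C_3}$.

*Step 2: the errors.* Put
$$n_0=1+\Big\lfloor\frac{\ell}{4C_3\log y}\Big\rfloor,\qquad p'=\frac{n_0}{2n}\asymp p,\qquad T=\tfrac12\,p'^{-1/q}.$$
Let $Y=TB$, where $B$ is Bernoulli with parameter $p'$ and independent of $X$. Then $m\equiv Tp'$ and $E|\varepsilon|^q\le1$.

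Let $I=\{i:B_i=1\}$. The event $n_0/4\le|I|\le n_0$ has probability bounded below by an absolute constant. For $n_0\ge16$ this follows from Chebyshev's inequality, and otherwise from $P(|I|=n_0)\ge(2e)^{-n_0}$. Condition on such a set $I$, fix $i_0\in I$, and put $u=|I|/n\asymp p$.

*Step 3: aligned groups.* Call a coordinate $a$ aligned if every $X_{ia}$, $i\in I$, is within $y^{-C_3}$ of $X_{i_0a}$. Coordinates are aligned independently, each with probability at least $y^{-C_3(n_0-1)}\ge d^{-1/4}$.

If $n_0=1$, all $d\ge C_0y$ coordinates are aligned. If $n_0\ge2$, then $d\ge y^4$, and with probability at least $0.9$ there are at least $\sqrt d\ge y^2$ aligned coordinates. Since $r\asymp y$ and $C_0$ is large, the aligned coordinates form at least $e^{10y}$ groups of order $r$. Removing the strongly penalized ones leaves a family $\mathcal D$ with $|\mathcal D|\ge e^{9y}$.

*Step 4: a competitor.* Let $\phi_v(x)=\phi(x_v-X_{i_0v})$ and $\bar\phi=|\mathcal D|^{-1}\sum_{v\in\mathcal D}\phi_v$. Alignment gives $\langle Y,\bar\phi\rangle_n\ge Tu/2$, and orthogonality gives $\|\bar\phi\|_2^2\le1/|\mathcal D|$.

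These functions do not depend on the observations outside $I$. By Markov's inequality and $Hp\le1$, with conditional probability at least $0.8$,
$$\|\bar\phi\|_n^2\le u+\frac{10}{|\mathcal D|}\le2u,\qquad\frac1{|\mathcal D|}\sum_{v\in\mathcal D}\|\phi_v\|_n^2\le u+\frac CH\le\frac{C'}H .$$
For $\delta$ small, it follows that
$$\mathrm{pen}(\bar\phi)\le C\delta t/\sqrt H=C\delta p^{1-1/q}\le Tu/2 .$$
The function $f=T\bar\phi/8$ lies in $\mathcal F$, since $T\|\phi\|_{\mathcal H_v}\le C/(pt)\le|\mathcal D|$. As $\|Y\|_n^2=T^2u$,
$$\|Y-\hat f\|_n^2\le\mathcal L(f)\le T^2u\Big(1-\frac18+\frac1{32}+\frac1{16}\Big)=\frac{31}{32}\|Y\|_n^2 .$$
Therefore $\|\hat f-m\|_n\ge T\sqrt u/64-Tp'\ge cT\sqrt p$, because $p$ is small. Finally, since $sHp\le1$,
$$\|\hat f-m\|_n^2\ge cp^{1-2/q}=\frac{ct^2}{Hp}\ge cst^2.\qquad∎$$

## 8. Proofs of Section 4

### 8.1 Proof of Lemma 1

By homogeneity, it suffices to consider $\mathcal B=\{g:W(g)\le1\}$. Write $[g_v]=\sqrt{h_v}\,|g_v|_v$ and $L_*=\min_vL_v$. On $\mathcal B$,
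$$\|g\|_\infty\le\sum_v[g_v]\le\tau_0:=L_*^{-1/2}\le1 .$$

*Step 1: a strongly convex potential.* Put
$$U(g)=\sum_v\sqrt{L_v}\,[g_v]^{1+1/L_v},$$
so that $0\le U\le1$ on $\mathcal B$. In a Hilbert space, for $1<a\le2$ and $x+t\Delta\ne0$,
$$\frac{d^2}{dt^2}\|x+t\Delta\|^a\ge a(a-1)\|x+t\Delta\|^{a-2}\|\Delta\|^2 .$$
Along a segment $g+t\Delta$ in $\mathcal B$, write $b_v=[g_v+t\Delta_v]$. For all but finitely many $t$, the Cauchy–Schwarz inequality gives
$$\frac{d^2}{dt^2}U(g+t\Delta)\ge\frac{(\sum_v[\Delta_v])^2}{\sum_v\sqrt{L_v}\,b_v^{1-1/L_v}}\ge\frac{\|\Delta\|_\infty^2}{16}.$$
The last step uses $b^{1-1/L}\le e^2(b+e^{-2L})$ and $\sqrt Le^{-2L}\le e^{-L}$, which bound the denominator by $2e^2$.

Each non-empty closed convex $V\subset\mathcal B$ is weakly compact, so $U$ has a minimizer $g_V$ on it. Integrating twice gives
$$U(g)\ge U(g_V)+\|g-g_V\|_\infty^2/32\qquad(g\in V). \tag{14}$$

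*Step 2: encoding the level sets.* Fix points $x_1,\dots,x_{2n}$ and put $\tau_j=2^{-j}\tau_0$. Given $g\in\mathcal B$, start from $V=\mathcal B$ and $j=1$, and repeat the following.

- If some index $i$ and sign $\zeta$ satisfy $\zeta(g-g_V)(x_i)\ge\tau_j$, record $(i,\zeta)$ and replace $V$ by $\{f\in V:\zeta(f-g_V)(x_i)\ge\tau_j\}$.
- Otherwise, record a separator, set $A_j=\{i:|g_V(x_i)|>2\tau_j\}$, and increase $j$ by one.

The function $g$ always remains in $V$. By (14), each correction at level $j$ raises $\min_VU$ by at least $\tau_j^2/32$. The numbers $M_j$ of corrections therefore satisfy $\sum_jM_j\tau_j^2\le32$.

The set $A_j$ is determined by a word of length $l_j=j+\sum_{i\le j}M_i$ over $4n+1$ symbols. Moreover,
$$\sum_j\tau_j^2l_j\le44,\qquad\{i:|g(x_i)|>3\tau_j\}\subset A_j\subset\{i:|g(x_i)|>\tau_j\}. \tag{15}$$

*Step 3: symmetrization.* Draw the $2n$ points from $P_X$. For each $i\le n$, toss a fair coin to send one of $x_i,x_{n+i}$ to the sample and the other to a ghost sample.

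For a fixed index set, let $a$ and $a'$ count its elements in the sample and the ghost sample. Since $(e^{1/2}+e^{-2})/2<1$, we have $Ee^{a'/2-2a}\le1$. Condition on the points and take a union bound over words. With probability at least $1-e^{-L_*}\ge1-\eta$, every set encoded by a word of length $l$ satisfies
$$a'\le4a+2l\log(8n+2)+2L_* .$$
For $|x|\le\tau_0$,
$$x^2\le36\sum_{j\ge1}\tau_j^21_{\{|x|>3\tau_j\}},\qquad\sum_{j\ge1}\tau_j^21_{\{|x|>\tau_j\}}\le\tfrac43x^2 .$$
Summing over $j$ and using (15), we find that the ghost norm satisfies
$$\|g\|_{n'}^2\le192\|g\|_n^2+C\log(en)/n\qquad\text{for all }g\in\mathcal B, \tag{16}$$
where we may take $C\ge4$.

*Step 4: removing the ghost sample.* Suppose that, for the given sample, some $g\in\mathcal B$ has $\|g\|_2^2$ greater than twice the right side of (16). Choose it from a fixed countable dense subset of $\mathcal B$.

Then $n\|g\|_2^2\ge8$, and the variance of $\|g\|_{n'}^2$ is at most $\|g\|_2^2/n$. By Chebyshev's inequality, $\|g\|_{n'}^2\ge\|g\|_2^2/2$ with conditional probability at least $1/2$, and in that case (16) fails. Such samples thus have probability at most $2\eta$. Taking square roots proves the lemma. ∎

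### 8.2 Proof of Lemma 2

Let $\Sigma_j=\xi_1+\dots+\xi_j$ and $D_i=z^{-1}\langle\Sigma_{i-1},\xi_i\rangle1_{\{\|\Sigma_{i-1}\|\le z\}}$. At the first index $j$ with $\|\Sigma_j\|>z$,
$$z^2<\sum_{i\le j}\|\xi_i\|^2+2z\sum_{i\le j}D_i .$$
On the event in the statement, this forces $\sum_{i\le j}D_i>z/4$. The process $\exp(\tau\sum_{i\le j}D_i-jw/n)$ is a non-negative supermartingale starting at one. Its maximal inequality gives the result. ∎

## References

- Burstein, W., Iosevich, A. and Krause, B. (2026). Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.
- Dani, V., Hayes, T. and Kakade, S. (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Durrande, N., Ginsbourger, D., Roustant, O. and Carraro, L. (2013). ANOVA kernels and RKHS of zero mean functions for model-based sensitivity analysis. *J. Multivariate Anal.* 115.
- Han, Q. and Wellner, J. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47.
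- Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. *SODA*.
- Huet, S. and Taupin, M.-L. (2017). Metamodel construction for sensitivity analysis. *ESAIM Proc. Surveys* 60.
- Kamari, H., Huet, S. and Taupin, M.-L. (2020). Risk upper bounds for RKHS ridge group sparse estimator in the regression model with non-Gaussian and non-bounded error. arXiv preprint.
- Koltchinskii, V., Lounici, K. and Tsybakov, A. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.
- Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. *Ann. Statist.* 38.
- Kuchibhotla, A. and Patra, R. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* 50.
- Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
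- Lifshits, M. and Tulyakova, E. (2006). Curse of dimensionality in approximation of random fields. *Probab. Math. Statist.* 26.
- Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.
- Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* 41.
- Mollenhauer, M., Mücke, N., Meunier, D. and Gretton, A. (2025). Regularized least squares learning with heavy-tailed noise is minimax optimal. arXiv:2505.14214.
- Novak, E. and Woźniakowski, H. (2008). *Tractability of Multivariate Problems*, Vol. I. EMS.
- Raskutti, G., Wainwright, M. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13.
- Suzuki, T. and Sugiyama, M. (2013). Fast learning rate of multiple kernel learning: trade-off between sparsity and smoothness. *Ann. Statist.* 41.
- Tan, Z. and Zhang, C.-H. (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* 47.
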